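# Sharp Lower Bounds for Low-Rank ADMM Splitting in Semidefinite Programming

Claude

*Autonomous unpublished manuscript*

**Abstract.** The solver LoRADS of Han et al. applies ADMM to a bilinear factorization of a semidefinite program (SDP). Its analysis gives an $\epsilon$-KKT point after $O(1/\epsilon)$ iterations on each fixed instance, and a convergence rate governed by an unspecified Łojasiewicz exponent. We determine how far these guarantees can be improved, for fixed rank $r$, fixed and sufficiently large penalties, and exact subproblem solves.

For every $n\ge8$ divisible by four, we construct an unweighted $n$-vertex graph of degree at most eight whose MaxCut SDP has a unique solution, with exponent exactly $1-1/q$, where $q=2^{n/4}$. At every rank $r\ge2$, almost every run that starts in the descent region and converges to the optimum has error $\Theta(k^{-1/(q-2)})$. Such a run needs $\Theta(\epsilon^{-1+1/(q-1)})$ iterations to reach an $\epsilon$-KKT point.

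We also show that the $O(1/\epsilon)$ bound cannot be made uniform: $\tilde\Omega(\epsilon^{-2})$ iterations are needed on SDPs whose size and regularity constants are polylogarithmic in $1/\epsilon$. Finally, for $r\le n/2$ and independent constraint gradients, the worst exponent over linear SDPs is $1-2^{-\Theta(nr)}$, even under strict complementarity.

**Keywords:** semidefinite programming, ADMM, low-rank factorization, MaxCut, Łojasiewicz exponent, lower bounds

## 1 Introduction

We study how fast a low-rank splitting method can solve the linear SDP
$$\min_{X\in\mathbb S^n}\ \langle C,X\rangle\quad\text{s.t.}\quad\mathcal A(X)=b,\quad X\succeq0,\tag{1}$$
where $\mathcal A(X)=(\langle A_i,X\rangle)_{i=1}^m$ and all data matrices are symmetric. Burer and Monteiro (2003) substitute $X=WW^\top$ with $W\in\mathbb R^{n\times r}$. Han et al. (2024) use two factors and consider
$$\min_{U,V\in\mathbb R^{n\times r}}\ \langle C,UV^\top\rangle+\frac\gamma2\|U-V\|^2\quad\text{s.t.}\quad\mathcal A(UV^\top)=b.\tag{2}$$
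ADMM applied to (2) is called LRADMM and is the core of their solver LoRADS.

Their analysis assumes compact level sets and the linear independence constraint qualification (LICQ). Their Theorem 2 gives an $\epsilon$-KKT point in $O(1/\epsilon)$ iterations, with a constant that depends on the length of the trajectory. Their Theorem 3 concerns the Łojasiewicz exponent $\alpha$ of the augmented Lagrangian. It gives linear convergence if $\alpha\le1/2$, and error $O(k^{-(1-\alpha)/(2\alpha-1)})$ otherwise. They observe faster convergence than Theorem 2 predicts, and the solver performs particularly well on MaxCut. This raises the question of whether better guarantees hold.

Degeneracy of the convex problem (1) is well studied. Sturm (2000) bounds its error exponent by the singularity degree and gives a repeated-squaring example attaining the bound. Tanigawa (2017) obtains linear singularity degree for matrix completion with unit diagonal. For MaxCut, de Carli Silva and Tunçel (2019) study the failure of strict complementarity, and Bhardwaj et al. (2026) encode SDP feasibility in optimal faces of unweighted graphs.

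Less is known about the trajectories of factorized methods. Xiong et al. (2024) prove an $\Omega(k^{-2})$ bound on the loss of gradient descent in overparameterized matrix sensing. Josz and Ouyang (2026) compute Łojasiewicz exponents for matrix factorization. Lower bounds of order $\epsilon^{-2}$ are known for other methods and problem classes, including steepest descent on smooth functions (Cartis et al., 2010) and classical convex ADMM (Chen et al., 2026).

We make three contributions. First, we find the exact rate of LRADMM on a family of bounded-degree MaxCut instances (Theorem 1). The result holds at every rank $r\ge2$, for almost every start whose run descends to the optimum. It shows that the sublinear rate of Han et al. is attained with $\alpha=1-2^{-n/4}$. It also shows that $O(1/\epsilon)$ cannot be replaced by $O(\epsilon^{-1+\nu})$ for any fixed $\nu>0$, even if the constant may depend on the instance and the start.

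Second, we show that the correct complexity exponent is two when the constant must be polynomial in the size and the regularity parameters (Theorem 2). On these hard instances the method converges linearly to a global optimum, but along an exponentially long path.

Third, we show that for $r\le n/2$ the worst exponent under LICQ is $1-2^{-\Theta(nr)}$ (Theorem 3). The order of degeneracy can thus reach $2^{\Omega(n^2)}$, whereas Sturm's bound limits that of any convex SDP of the same size to $2^n$.

The closest work is Ding (2026). Near a factor of a maximum-rank solution, he proves growth of order at most $2^d$, where $d\ge1$ is the singularity degree. In particular, strict complementarity gives quadratic growth there. He also exhibits a $5\times5$ example of order eight. Growth orders alone do not bound a given run from below, since the run may approach the solution along a fast direction. Excluding this possibility is the main step in Theorem 1. Theorem 3 shows how badly Ding's bounds can fail without the maximum-rank hypothesis. To our knowledge, these are the first rate lower bounds for LRADMM.

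Section 2 fixes the setting and gives a criterion for exact rates. Section 3 treats MaxCut, Section 4 treats general SDPs, and Section 5 concludes. All proofs are in Appendix A.

**Notations.** We write $\|\cdot\|$ for the Euclidean or Frobenius norm and $\|\cdot\|_2$ for the operator norm. Put
$$S(\lambda)=C+\mathcal A^*(\lambda),\quad R(U,V)=\mathcal A(UV^\top)-b,\quad f(W)=\langle C,WW^\top\rangle,\quad s_A=\textstyle\sum_i\|A_i\|^2.$$
Let $\mathcal M=\{W\in\mathbb R^{n\times r}:R(W,W)=0\}$ and $\sigma(W)=\min_{\|\lambda\|=1}\|\mathcal A^*(\lambda)W\|$, so that LICQ means $\sigma(W)>0$. Given $(U,V)$, set $P=(U+V)/2$ and $Q=(U-V)/2$. The symbols $\lesssim$ and $\asymp$ hide positive constants that may depend on the instance, the parameters and the run. They refer to large $k$ or small $\epsilon$.

## 2 The Splitting Scheme and a Criterion for Exact Rates

### 2.1 Normalized Instances and Regular Runs

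The augmented Lagrangian of (2) is
$$\mathcal L_\rho(U,V,\lambda)=\langle C,UV^\top\rangle+\tfrac\gamma2\|U-V\|^2+\langle\lambda,R(U,V)\rangle+\tfrac\rho2\|R(U,V)\|^2.$$
LRADMM minimizes it in $U$, then in $V$, and then updates $\lambda$. Its iterates $z^k=(U^k,V^k,\lambda^k)$ are therefore determined by
$$\begin{aligned}
U^{k+1}&=(I-S(\mu^{k+1})/\gamma)V^k,&\mu^{k+1}&=\lambda^k+\rho R(U^{k+1},V^k),\\
V^{k+1}&=(I-S(\lambda^{k+1})/\gamma)U^{k+1},&\lambda^{k+1}&=\lambda^k+\rho R(U^{k+1},V^{k+1}).
\end{aligned}\tag{3}$$
Let $\mathcal T$ be the map $(V^k,\lambda^k)\mapsto(V^{k+1},\lambda^{k+1})$. "Almost every start" refers to Lebesgue measure on $(V^0,\lambda^0)$. We write
$$\ell_k=\mathcal L_\rho(z^k),\qquad G_k=\|\nabla\mathcal L_\rho(z^k)\|,\qquad\Delta_k=\|z^{k+1}-z^k\|.$$
As in Han et al., a point is $\epsilon$-KKT if
$$\max\{\|S(\lambda)V+\gamma(U-V)\|,\ \|S(\lambda)U+\gamma(V-U)\|,\ \|R(U,V)\|\}\le\epsilon.\tag{4}$$
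Let $K(\epsilon)$ be the first index at which (4) holds. The *exponent* at a KKT point $\bar z$ is the least $\alpha$ such that $|\mathcal L_\rho(z)-\mathcal L_\rho(\bar z)|^\alpha\lesssim\|\nabla\mathcal L_\rho(z)\|$ near $\bar z$.

**Definition 1.** An instance is *normalized at rank $r$* if $C\succeq0$, $\min_{\mathcal M}f=0$, the identity lies in the range of $\mathcal A^*$, and $\sigma>0$ on $\mathcal M$. We then put
$$\mathcal O=\{W\in\mathcal M:f(W)=0\},\qquad\mathcal Z=\{(W,W,0):W\in\mathcal O\}.$$

Each $W\in\mathcal O$ gives a global solution $WW^\top$ of (1). In the rest of this section the instance is normalized and $2\gamma>\|C\|_2$. We have
$$\langle C,UV^\top\rangle+\tfrac\gamma2\|U-V\|^2=f(P)+\langle2\gamma I-C,QQ^\top\rangle,\qquad R(P,P)=R(U,V)+\mathcal A(QQ^\top).\tag{5}$$

Fix $\beta>0$ and $\rho_0\ge\max\{1,\|C\|_2\}$. Define
$$\Psi(U,V)=\langle C,UV^\top\rangle+\tfrac{\rho_0}2\|U-V\|^2+\tfrac{\rho_0}2\|R(U,V)\|^2,\qquad\mathcal S=\{\Psi\le\beta+1\}.$$
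By (5),
$$\Psi\ge\rho_0\|Q\|^2+\tfrac{\rho_0}2\|R(U,V)\|^2.\tag{6}$$
Since the constraints fix the trace, the level sets of $\Psi$ are compact, and $\mathcal S$ approaches $\{(W,W):W\in\mathcal M\}$ as $\rho_0\to\infty$. For large $\rho_0$ there are thus $\delta,\eta>0$ with
$$\|U\|,\|V\|\le\delta\quad\text{and}\quad\sigma(U)\ge\eta\qquad\text{on }\mathcal S.\tag{7}$$
Normalized instances therefore satisfy Assumptions 1–3 of Han et al. The Łojasiewicz inequality holds at each KKT point because $\mathcal L_\rho$ is a polynomial.

**Definition 2.** Given (7), set $\Lambda=(2\gamma+\|C\|_2)\delta/\eta$ and $c_1=2(\gamma+\|C\|_2+\sqrt{s_A}\Lambda)^2/\eta^2$.

- The parameters are *admissible* if $\gamma\ge\rho_0$ and $\rho\ge\max\{2\rho_0,5\Lambda^2,4c_1/\gamma\}$.
- A start is *admissible* if $\ell_0<\beta$ and $\|\lambda^0\|<\Lambda$.
- A run, with any parameters, is *regular* if it is bounded and $\ell_k-\ell_{k+1}\gtrsim\Delta_k^2$.

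Regularity is the property from which Han et al. derive their rates. The next lemma is a version of their Lemma 1 in which the first dual step is treated separately.

**Lemma 1.** *Every regular run satisfies $G_k\lesssim\Delta_k$ and converges to a KKT point. With admissible parameters and start, the run is regular, $(U^k,V^k)\in\mathcal S$, $\ell_k\le\beta+4/5$, $\ell_k$ is nonincreasing for $k\ge1$, and*
$$\sum_{k\ge0}\big(\|U^{k+1}-U^k\|^2+\|V^{k+1}-V^k\|^2\big)\le4(\beta+1)/\gamma.\tag{8}$$
*In that case, for $\epsilon\le1$, $K(\epsilon)$ is at most $\epsilon^{-2}$ times a fixed polynomial in $\|C\|_2,s_A,\|b\|,\beta,\delta,1/\eta,\gamma,\rho$.*

**Lemma 2.**

1. *Every KKT point has $\mathcal L_\rho\ge0$, with equality exactly on $\mathcal Z$. A neighborhood of $\mathcal Z$ contains no other KKT point. For admissible parameters, all starts close enough to $\mathcal Z$ are admissible and have their limit in $\mathcal Z$.*
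2. *Preimages of null sets under $\mathcal T$ are null.*
3. *If $r\ge n$, then for almost every start, a regular run has its limit in $\mathcal Z$.*

### 2.2 A Criterion for Exact Rates

We say that a run with limit $\bar z\in\mathcal Z$ *has order $q$* if
$$\|z^k-\bar z\|\asymp\operatorname{dist}(z^k,\mathcal Z)\asymp k^{-\frac1{q-2}},\qquad\ell_k\asymp k^{-\frac q{q-2}},\qquad K(\epsilon)\asymp\epsilon^{-1+\frac1{q-1}}.\tag{9}$$
For $\alpha=1-1/q$, the first rate equals the upper bound in Theorem 3(iii) of Han et al. The following criterion reduces (9) to finding one component of the error that cannot shrink quickly.

**Proposition 1.** *Suppose that $\mathcal O$ is a finite union of orbits of the orthogonal group $O(r)$, and that for some $q\ge2$,*
$$\operatorname{dist}(W,\mathcal O)\lesssim f(W)^{1/q}\qquad\text{for }W\in\mathcal M\text{ near }\mathcal O.\tag{10}$$

1. *The exponent at every point of $\mathcal Z$ is at most $1-1/q$.*
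2. *Let $q\ge4$ and consider a regular run with limit $\bar z\in\mathcal Z$. Suppose there are numbers $D_k>0$ and $c>0$ such that, for all large $k$,*
$$D_k\lesssim\operatorname{dist}(z^k,\mathcal Z)\lesssim D_k+\ell_k^{2/q},\tag{11}$$
$$D_{k+1}\ge\big(1-c\,\ell_k^{1-2/q}-c\,\Delta_k\big)D_k.\tag{12}$$
*Then the run has order $q$, and the exponent at $\bar z$ equals $1-1/q$.*

## 3 Exact Rates on MaxCut Problems

### 3.1 The Graph

Let $n=4h+4$ with $h\ge1$. The graph $\Gamma_n$ has vertices $x_i,y_i$ for $0\le i\le h+1$ and $p_i,p_i'$ for $1\le i\le h$. Write $p_0=x_0$. Its edges are those of the following cliques:

- the triangle $\{y_0,y_1,y_2\}$;
- the pairs $\{x_i,y_i\}$ for $0\le i\le h+1$, and $\{y_i,x_{i+3}\}$ for $0\le i\le h-2$;
- the sets $T_i=\{p_i,p_i',p_{i-1},y_i,x_{i+1}\}$ for $1\le i\le h$.

These cliques are edge-disjoint. The graph is connected and has maximum degree at most eight.

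Take the constraints $\operatorname{diag}(X)=\mathbf 1$ and the cost $C=\sum_T\mathbf 1_T\mathbf 1_T^\top$, summed over the listed cliques. This is the adjacency matrix plus a diagonal matrix, and its row sums give $\|C\|_2\le12$. A diagonal shift of the cost only translates $\lambda$, and a positive scaling only rescales $(\gamma,\rho,\lambda)$. Hence this is the usual MaxCut SDP of $\Gamma_n$.

At the optimum, the rows in each clique sum to zero. The clique $T_i$ then forces the unit rows $p_i$ and $p_i'$ to have a sum of length two, so they coincide. An error $t$ in $p_{i-1}$ lets them separate by about $\sqrt t$. Chaining such tangencies is the mechanism of Sturm (2000) and Tanigawa (2017). Our graph also makes $p_h$ and $p_h'$ interchangeable, which lets us control their separation along a run.

### 3.2 The Convergence Rate

**Theorem 1.** *Let $n\ge8$ be divisible by four and put $q=2^{n/4}$. The MaxCut SDP of $\Gamma_n$ has a unique solution, of rank two, and is normalized at every rank $r\ge2$. Fix $r\ge2$, $\gamma>6$ and $\rho>0$.*

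1. *For almost every start, if the run is regular, then either its limit lies outside $\mathcal Z$ or the run has order $q$. In both cases $\operatorname{dist}(z^k,\mathcal Z)\gtrsim k^{-1/(q-2)}$.*
2. *Let the parameters be admissible. Then the exponent on $\mathcal Z$ is exactly $1-2^{-n/4}$, and almost every start near $\mathcal Z$ gives a run of order $q$. If $r\ge n$, so does almost every admissible start.*

For $n=40$, the error decays like $k^{-1/1022}$ and $K(\epsilon)\asymp\epsilon^{-1022/1023}$. Neither a larger rank nor a closer generic warm start changes these exponents.

The exponential dependence on $n$ is the worst possible when the solution is unique. In that case Ding (2026, Theorem 4.3) gives (10) with $q=2^d$, where $d\le n$ is the singularity degree of the optimal system. Proposition 1 then gives $\alpha\le1-2^{-n}$. Any MaxCut SDP with a solution of rank at most $r$ becomes normalized when $C$ is replaced by the optimal dual slack. Among such SDPs with a unique solution, and for $r\ge2$, the worst exponent at the optimum is therefore $1-2^{-\Theta(n)}$.

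## 4 Lower Bounds for General SDPs

Both constructions below describe $X$ as the Gram matrix of named rows, so a linear equation in inner products is a linear constraint on $X$. Both contain *frame rows* $e_1,\dots,e_r$ subject to
$$\langle e_i,e_j\rangle=\delta_{ij}\qquad(i\le j).\tag{13}$$

### 4.1 The Uniform Iteration Complexity

Let $n=r+2N$. Group the other $2N$ rows as the real and imaginary parts of complex rows $v_1,\dots,v_N$. With a dot denoting the complex bilinear product, minimize $\|v_1+e_1\|^2$ subject to (13) and
$$v_j\cdot e_i=0\ \ (i\ge2),\qquad v_j\cdot v_j=v_{j+1}\cdot e_1\ \ (j<N),\qquad\textstyle\sum_j\|v_j\|^2=N.\tag{14}$$
Up to $O(r)$, the set $\mathcal M$ is the closed curve $v_j=\exp(\mathrm i2^{j-1}\theta)e_1$, whose length is of order $2^N$. Angle doubling is the device behind Nesterov's Chebyshev–Rosenbrock function; see Jarre (2013). Here the LICQ constant nevertheless stays polynomial in $n$.

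**Theorem 2.** *There is an absolute constant $c$ such that the following holds for all $r\ge1$ and $N\ge4$. The instance above is normalized at rank $r$. For $\beta=3$ and $\rho_0\ge n^c$, condition (7) holds with $\delta=1/\eta=n^c$. For all admissible parameters and every admissible start with $1\le f(P^0)\le3$, the run converges linearly to a point of $\mathcal Z$, and yet*
$$K(\epsilon)\ \ge\ 10^{-6}\,\gamma\,4^N\ =\ \frac{\gamma}{10^6\,n^{2c}\,\epsilon^2}\qquad\text{for }\epsilon=n^{-c}2^{-N}.$$

Take $r\le N$, which includes the logarithmic initial rank of LoRADS, and take $\gamma,\rho=n^{O(1)}$. All the constants in Lemma 1 are then polylogarithmic in $1/\epsilon$. So the exponent two in that lemma is optimal, and the constant hidden in $O(1/\epsilon)$ can be exponential in $n$. With the choice $\gamma\ge\epsilon^{-1/2}$ suggested by Theorem 1 of Han et al., the lower bound becomes $\tilde\Omega(\epsilon^{-5/2})$.

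### 4.2 The Dependence on the Rank

A Sturm chain spends one row on each squaring. The next instance performs $\Omega(r)$ squarings per row. It orders the entries of a matrix product so that all unwanted terms are negligible, an idea taken from Strassen's (1987) degeneration of matrix multiplication.

Let $n\ge18$ and $1\le r\le n/2$. Besides the frame, there are three rows $w,u,o$ and $n-r-3$ *data rows*. For any row $a$, write $a[l]=\langle a,e_l\rangle$. Put $d=\lceil r/4\rceil$. From the data rows form $\lfloor(n-r-3)/(2d)\rfloor$ disjoint blocks, where block $\nu$ consists of rows $a_{\nu i}$ and $a'_{\nu j}$ with $1\le i,j\le d$.

Number the *cells* $(\nu,i,j)$ as $s=1,\dots,J$ in nondecreasing order of $|i-j|$. For $s=(\nu,i,j)$ put $x_s=a_{\nu i}[i+j-1]$, and put $x_{J+1}=o[1]$. Minimize $\|o\|^2$ subject to (13) and the following constraints:

- **(a)** $a'_{\nu j}[i+j-1]=a_{\nu i}[i+j-1]$ for each cell. All other coordinates of data rows vanish, and $u[l]=0$ for $l\ge2$.
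- **(b)** $x_1=\|w\|^2$, and $x_{s+1}=\langle a_{\nu i},a'_{\nu j}\rangle$ for each cell $s=(\nu,i,j)$.
- **(c)** The squared norms of all non-frame rows sum to $1/400$.

**Theorem 3.**

1. *For every linear SDP with $m\le nr$, a condition implied by LICQ, the exponent at every KKT point is at most $1-2^{-10nr}$.*
2. *For $n\ge18$ and $1\le r\le n/2$, the instance above is normalized at rank $r$. It is primal and dual strictly feasible and has a strictly complementary solution. Put $q=2^{J+2}$; then $q\ge2^{nr/64}$. For admissible parameters, the exponent on $\mathcal Z$ is exactly $1-1/q$, and almost every start near $\mathcal Z$ gives a run of order $q$.*

This SDP has solutions of rank larger than $r$. By Ding's bound, that is unavoidable for a growth order above $2^n$.

## 5 Conclusion

The instance-wise guarantees of Han et al. for LRADMM have optimal exponents, already on unweighted MaxCut problems with a unique solution. For guarantees that are polynomial in the size and regularity constants, the optimal complexity exponent is two.

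These are worst-case results. The instances in Theorems 1 and 3 are degenerate by design, and the constants in (9) depend on the run. We have also kept the rank and the penalties fixed, whereas LoRADS adapts them. It remains open whether increasing the rank during a run can improve on the uniform $\epsilon^{-2}$ bound.

## Appendix A: Complete Proofs

### A.1 Proof of Lemma 1

The updates give
$$\nabla_U\mathcal L_\rho(U^{k+1},V^k,\lambda^k)=0,\quad\nabla_V\mathcal L_\rho(U^{k+1},V^{k+1},\lambda^k)=0,\quad\nabla_\lambda\mathcal L_\rho(z^{k+1})=(\lambda^{k+1}-\lambda^k)/\rho.$$
The gradient is Lipschitz on bounded sets, so $G_k+G_{k+1}\lesssim\Delta_k$ on a bounded run. A bounded sequence with this property and sufficient decrease of a polynomial converges to a critical point (Attouch et al., 2013, Theorem 2.9). The critical points of $\mathcal L_\rho$ are exactly the KKT points.

Now let the parameters and the start be admissible, and let $s_k$ denote the $k$-th summand in (8). Young's inequality and $\rho\ge2\rho_0$ give
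$$0\le\Psi(U,V)\le\mathcal L_\rho(U,V,\lambda)+\|\lambda\|^2/\rho.\tag{15}$$
We show by induction that $\ell_k\le\beta+4\Lambda^2/\rho$, $\|\lambda^k\|\le\Lambda$ and $(U^k,V^k)\in\mathcal S$. This holds for $k=0$.

By strong convexity, the two primal steps lower $\mathcal L_\rho$ by at least $\gamma s_k/2$. Hence (15) and $\rho\ge5\Lambda^2$ give $(U^{k+1},V^{k+1})\in\mathcal S$. By (3),
$$\mathcal A^*(\lambda^j)U^j=\gamma(U^j-V^j)-CU^j\qquad(j\ge1),$$
so (7) gives $\|\lambda^{k+1}\|\le\Lambda$. For $k\ge1$, subtracting the cases $j=k$ and $j=k+1$ gives $\|\lambda^{k+1}-\lambda^k\|^2\le c_1s_k$.

The dual step raises $\mathcal L_\rho$ by $\|\lambda^{k+1}-\lambda^k\|^2/\rho$. This is at most $4\Lambda^2/\rho$ for $k=0$ and at most $\gamma s_k/4$ for $k\ge1$. The induction closes, and the run is regular. Summing and using $\ell_k\ge-\Lambda^2/\rho$ proves (8).

Finally, $\sum_{k\ge1}\Delta_k^2\le4(1+c_1)(\beta+1)/\gamma$. By the Lipschitz estimate above, the residual (4) at $z^k$ is at most $\Delta_k$ times a polynomial in the listed quantities. The bound on $K(\epsilon)$ follows. ∎

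### A.2 Proof of Lemma 2

(1) At a KKT point $R=0$, so (5) gives $\mathcal L_\rho\ge0$. Equality forces $Q=0$ and $P\in\mathcal O$. Then $CP=0$, and LICQ gives $\lambda=0$. A polynomial has finitely many critical values, so the values at all other KKT points are bounded away from zero.

Points of $\mathcal Z$ are admissible fixed points. A nearby start is therefore admissible and has $\ell_1$ below every positive critical value. Its limit lies in $\mathcal Z$.

(2) The map $\mathcal T$ is analytic, since each subproblem is a positive definite linear system. By (3), its derivative at $(0,\lambda)$ is block diagonal. It multiplies $V$ by $(I-S(\lambda-\rho b)/\gamma)^2$ and is the identity on $\lambda$. This is invertible for suitable $\lambda$, because $I$ is in the range of $\mathcal A^*$. Hence the Jacobian determinant vanishes only on a null set, and $\mathcal T$ is a local diffeomorphism elsewhere.

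(3) By part 2, for almost every start all $V^k$ have rank $n$. Let $\bar z$ be the limit and put $\bar S=S(\bar\lambda)$. By (3), $V^{k+1}=M_kV^k$ with $M_k\to(I-\bar S/\gamma)^2$.

Suppose $\bar S$ has a negative eigenvalue. Then the top eigenvalue of this symmetric limit exceeds one. Let $\Pi$ be the projector onto its eigenspace. For large $k$, $M_k$ preserves the cone $\{\xi:\|\Pi\xi\|\ge\|(I-\Pi)\xi\|\}$ and expands $\|\Pi\xi\|$ there by a fixed factor greater than one. The range of $V^k$ contains this cone, so the run is unbounded, a contradiction. Thus $\bar S\succeq0$.

The quadratic form $\langle\bar S,UV^\top\rangle+\frac\gamma2\|U-V\|^2$ is stationary at $(\bar U,\bar V)$, so it vanishes there. For $W\in\mathcal O$ we obtain
$$\mathcal L_\rho(\bar z)=-\langle\bar\lambda,b\rangle=-\langle\bar S,WW^\top\rangle\le0.$$
Part 1 gives $\bar z\in\mathcal Z$. ∎

### A.3 Proof of Proposition 1

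**Reduction to $\mathcal M$.** For $z$ near $\mathcal Z$, let $G=\|\nabla\mathcal L_\rho(z)\|$ and let $W$ be a nearest point of $\mathcal M$ to $P$. We have $\|R\|\le G$ and
$$\nabla_U\mathcal L_\rho-\nabla_V\mathcal L_\rho=(2\gamma I-S(\lambda+\rho R))(U-V).$$
Since $2\gamma>\|C\|_2$, this gives $\|Q\|\lesssim G$. Then (5) and LICQ give $\|P-W\|\lesssim G$. It follows that
$$\|U-W\|+\|V-W\|+\|S(\lambda)W\|\lesssim G,\qquad|\mathcal L_\rho(z)-f(W)|\lesssim G^2.\tag{16}$$
The second bound is Taylor's formula at $z$, applied to $\mathcal L_\rho(W,W,\lambda)=f(W)$. LICQ also gives $\|\lambda\|\lesssim G+\|CW\|$, and $CW$ vanishes on $\mathcal O$. Therefore
$$\operatorname{dist}(z,\mathcal Z)\lesssim\operatorname{dist}(W,\mathcal O)+G.\tag{17}$$

**Part 1.** An analytic function $H$ with $H(\bar z)=0$ satisfies $|H(z)|\le2\|z-\bar z\|\,\|\nabla H(z)\|$ near $\bar z$ (Bochnak and Łojasiewicz, 1971). By $O(r)$-invariance, the radius of validity for $\mathcal L_\rho$ is uniform over $\mathcal Z$. Hence
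$$|\mathcal L_\rho(z)|\le2G\operatorname{dist}(z,\mathcal Z).\tag{18}$$
If $|\mathcal L_\rho(z)|\le G^2$, the claimed inequality is immediate. Otherwise (16), (17) and (10) give $\operatorname{dist}(z,\mathcal Z)\lesssim|\mathcal L_\rho(z)|^{1/q}$, and (18) proves it.

**Upper bounds in part 2.** Let $W_k$ be the point associated with $z^k$. On any regular run with limit in $\mathcal Z$, $\ell_k$ eventually decreases to zero. Lemma 1 and (16) then give
$$G_k^2\lesssim\Delta_k^2\lesssim\ell_k-\ell_{k+1}\le\ell_k,\qquad f(W_k)\lesssim\ell_k.\tag{19}$$
Put $\phi_k=\ell_k^{1/q}$. Then $0<D_k\lesssim\operatorname{dist}(z^k,\mathcal Z)\lesssim\phi_k$, and part 1 gives $G_k\gtrsim\phi_k^{q-1}$. By concavity of $t^{1/q}$,
$$\phi_k-\phi_{k+1}\ \gtrsim\ \frac{\ell_k-\ell_{k+1}}{\phi_k^{q-1}}\ \gtrsim\ \Delta_k\ \gtrsim\ \phi_k^{q-1}.$$
Consequently
$$\|z^k-\bar z\|\le\sum_{j\ge k}\Delta_j\lesssim\phi_k\lesssim k^{-1/(q-2)}.\tag{20}$$

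**The ratio $\psi_k=D_k/\phi_k$ is bounded below.** Put $\varepsilon_k=2c\Delta_k$, which is summable. For large $k$, (12) implies
$$D_{k+1}\ge(1-c\phi_k^{q-2})(1-\varepsilon_k)D_k.\tag{21}$$
By (18) and (11), $G_k\gtrsim\phi_k^{q-1}/(\psi_k+\phi_k)$. With (19), this yields $c'>0$ such that
$$\phi_{k+1}\le\Big(1-\frac{c'\phi_k^{q-2}}{(\psi_k+\phi_k)^2}\Big)\phi_k.$$
Choose $\psi_*>0$ with $4c\psi_*^2\le c'$. For large $k$, the condition $\psi_k\le\psi_*$ implies $\psi_{k+1}\ge(1-\varepsilon_k)\psi_k$. For all large $k$ we also have $\psi_{k+1}\ge\psi_k/2$. Since $\sum\varepsilon_k<\infty$, we conclude that $\liminf\psi_k>0$.

**Lower bounds in part 2.** We now have $\phi_k\lesssim D_k$. By (21), $E_k=D_k^{-(q-2)}$ satisfies
$$E_{k+1}\le(1+O(\varepsilon_k))(E_k+O(1)).$$
Thus $E_k\lesssim k$, that is, $D_k\gtrsim k^{-1/(q-2)}$. Together with (11) and (20), this proves the first two statements of (9).

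Next, $G_k\gtrsim\phi_k^{q-1}\gtrsim k^{-(q-1)/(q-2)}$. No $G_k$ vanishes, since the run would then be constant. In the other direction, (19) gives
$$\min_{k\le j\le2k}G_j^2\lesssim\ell_k/k\lesssim k^{-2(q-1)/(q-2)}.$$
The residual (4) is comparable to $G_k$ on bounded sets, which proves the estimate for $K(\epsilon)$.

A smaller exponent at $\bar z$ would, through (19), give $\ell_k=o(k^{-q/(q-2)})$. This contradicts (9). ∎

### A.4 Proof of Theorem 1

We identify each vertex with its row of $W$, and the first two coordinates with $\mathbb C$. Let $\zeta=\exp(2\pi\mathrm i/3)$, and let $g_i=g_i(W)$ be the sum of the rows in $T_i$. On $\mathcal M$ all rows are unit vectors and $\sigma=1$. Each clique sum has norm at most $\sqrt f$, where $f=f(W)$.

**Step 1: growth.** The configuration $x_i=p_i=p_i'=\zeta^i$, $y_i=-\zeta^i$ has $f=0$, because $1+\zeta+\zeta^2=0$.

Let $W\in\mathcal M$ have small $f$. The triangle gives $\langle y_0,y_1\rangle=-1/2+O(\sqrt f)$. After an orthogonal transformation, $y_i=-\zeta^i+O(\sqrt f)$ for $i\le2$. The two-vertex cliques extend this to all $y_i$ and give $x_i=\zeta^i+O(\sqrt f)$.

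Put $t_0=\|p_0-1\|$ and $t_i=\|p_i-\zeta^i\|+\|p_i'-\zeta^i\|$. The clique $T_i$ gives $p_i+p_i'=2\zeta^i+O(t_{i-1}+\sqrt f)$. Hence
$$\|p_i-p_i'\|^2=4-\|p_i+p_i'\|^2\lesssim t_{i-1}+\sqrt f,\qquad t_i\lesssim\|p_i-p_i'\|+t_{i-1}+\sqrt f.$$
By induction $t_i\lesssim f^{2^{-i-1}}$. Since $q=2^{h+1}$,
$$\operatorname{dist}(W,\mathcal O)\lesssim\|p_h-p_h'\|+f^{2/q}\lesssim f^{1/q}.\tag{22}$$
The case $f=0$ shows that $\mathcal O$ is a single orbit. Taking $r=n$ shows that the SDP solution is unique and has rank two.

**Step 2: the last clique sum is small.** Let $z$ be near $\mathcal Z$, with $W$ and $G$ as in (16). The rows $p_i'$ and $p_i$ of $S(\lambda)W=O(G)$ read
$$g_i+\lambda_{p_i'}p_i'=O(G)\quad(i\le h),\qquad g_i+g_{i+1}+\lambda_{p_i}p_i=O(G)\quad(i<h).$$
Substitute the first relation, for $i$ and $i+1$, into the second, and project orthogonally to $p_i$. The projection of $p_{i+1}'$ has norm close to $\sqrt3/2$. That of $p_i'$ has norm at most $t_i$. Therefore $\|g_{i+1}\|\lesssim t_i\|g_i\|+G$. Starting from $\|g_1\|\le\sqrt f$, we obtain
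$$\|g_h\|\lesssim f^{1/2+1/4+\dots+2^{-h}}+G=f^{1-2/q}+G.\tag{23}$$

**Step 3: the last pair of rows.** Consider a regular run with limit in $\mathcal Z$. The vertices $p_h,p_h'$ lie only in $T_h$. By (3), the row of $V^k$ and the multiplier at each of them are advanced by the same analytic map $(v,\lambda)\mapsto(v^+,\lambda^+)$, namely
$$\begin{aligned}
u&=v-(g+\mu v)/\gamma,&\mu&=\lambda+\rho(\langle u,v\rangle-1),\\
v^+&=u-(g'+\lambda^+u)/\gamma,&\lambda^+&=\lambda+\rho(\langle u,v^+\rangle-1).
\end{aligned}\tag{24}$$
Here $g=g_h(V^k)$ and $g'=g_h(U^{k+1})$ are regarded as parameters. By (16), (19) and (23),
$$\omega_k:=\|g\|+\|g'\|\lesssim\ell_k^{1-2/q}+\Delta_k.\tag{25}$$

Use the coordinates $\hat v=v/\|v\|$ and $\xi=(\|v\|-1,\lambda/\gamma)$. For $g=g'=0$ and small $\xi$, the map (24) has the form $(\hat v,\xi)\mapsto(\hat v,H(\xi))$ with $H(0)=0$. Put $\tau=\gamma/(\gamma+\rho)$ and $\chi=2\tau-1\in(-1,1)$. Linearizing (24) gives
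$$H'(0)=\begin{pmatrix}\chi^2&-2\tau^2\\2(1-\tau)\chi&\tau\chi\end{pmatrix}.$$
Its determinant is $\tau\chi\in(-1,1)$. Its characteristic polynomial takes the positive values $1-\chi^2$ at $1$ and $1+\chi^2+2\tau\chi$ at $-1$. Both eigenvalues therefore lie in the open unit disc. Choose $\vartheta\in(0,1)$ and a norm on $\mathbb R^2$, depending only on $\gamma$ and $\rho$, in which $H$ is $\vartheta^2$-Lipschitz near zero.

Let $D_k$ be the distance between the directions $\hat v$ of the two vertices, and $B_k$ the distance between their coordinates $\xi$. The parameters $g,g'$ perturb (24) by a map with Lipschitz constant $O(\omega_k)$. Hence, for some $c>0$,
$$D_{k+1}\ge D_k-c\omega_k(D_k+B_k),\qquad B_{k+1}\le\vartheta^2B_k+c\omega_k(D_k+B_k).$$
Since $\omega_k\to0$, there are two cases.

- *$B_k<D_k$ for some sufficiently large $k$.* This inequality then persists, and $D_{k+1}\ge(1-2c\omega_k)D_k>0$. By (25), condition (12) holds. Condition (11) follows from (22), (16), (17) and (19). By Proposition 1, the run has order $q$.
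- *$D_k\le B_k$ for all large $k$.* Then $D_k+B_k=o(\vartheta^k)$.

**Step 4: the second case has measure zero.** We rescale so that this case becomes convergence to an unstable fixed point, and then argue as in Lee et al. (2019).

Choose linear coordinates $(\pi,a)$ for $(V,\lambda)$. Here $a$ is the difference between the row–multiplier pairs of $p_h$ and $p_h'$, and $\pi$ consists of their mean and all other variables. Write $\mathcal T=(\mathcal T_1,\mathcal T_2)$ accordingly. By symmetry $\mathcal T_2(\pi,0)=0$. Therefore
$$\widetilde{\mathcal T}(\pi,a,t)=\Big(\mathcal T_1(\pi,ta),\ \frac{\mathcal T_2(\pi,ta)}{\vartheta t},\ \vartheta t\Big)$$
extends smoothly to $t=0$. In the second case, $(\pi_k,a_k/\vartheta^k,\vartheta^k)$ is an orbit of $\widetilde{\mathcal T}$. It converges to a fixed point $(\bar\pi,0,0)$ arising from $\mathcal Z$.

The derivative at that point is $\operatorname{diag}(\partial_\pi\mathcal T_1,\ \partial_a\mathcal T_2/\vartheta,\ \vartheta)$. The block $\partial_a\mathcal T_2$ is the derivative of (24) at $g=g'=0$. It fixes the directions orthogonal to $v$, which exist because $r\ge2$. So $1/\vartheta>1$ is an eigenvalue. The unstable subspace $E$ is thus nonzero, and it lies in $\{t=0\}$.

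Take a small closed ball around the fixed point. Two orbits that stay in it cannot start with a nonzero difference in $E$. Indeed, in a norm adapted to the spectral splitting, the $E$-component of their difference would remain dominant and grow geometrically. The closed set of points whose orbits stay in the ball therefore meets each translate of $E$ at most once. By Fubini's theorem, its slice at each $t=\vartheta^k$ is null.

Finitely many of these balls cover the fixed points arising from $\mathcal Z$ with their interiors. In the second case, some iterate $(V^k,\lambda^k)$ thus lies in one of countably many null sets. By Lemma 2(2), the corresponding starts form a null set. This proves part 1.

Part 2 follows from part 1, Lemmas 1 and 2, and Proposition 1. The exponent is constant on $\mathcal Z$ by $O(r)$-invariance. ∎

### A.5 Proof of Theorem 2

In this proof, the exponent in every $n^{O(1)}$ is absolute and independent of $c$.

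**Step 1: an error bound.** We claim that, for a suitable absolute constant $c_0$,
$$\|R(P,P)\|=\tau\le n^{-c_0}\quad\Longrightarrow\quad\operatorname{dist}(P,\mathcal M)\le n^{O(1)}\tau.\tag{26}$$
Write $\approx$ for equality up to $n^{O(1)}\tau$. The frame is within $O(\tau)$ of an orthogonal matrix, which we may take to be $I$. The last constraint in (14) bounds the other rows. Hence $v_j\approx\omega_je_1$ for some $\omega_j\in\mathbb C$ with $\omega_j^2\approx\omega_{j+1}$ and $\sum|\omega_j|^2\approx N$.

Put $t_j=|\omega_j|$. Then $t_j-1\approx(t_{j+1}-1)/(t_j+1)$. These multipliers are at most one, so $t_j-1\approx\kappa_j(t_N-1)$ with $0<\kappa_j\le1$ and $\kappa_N=1$. It follows that
$$0\approx\sum_j(t_j^2-1)\approx(t_N-1)\sum_j\kappa_j(t_j+1).$$
The last sum is at least one, so every $t_j\approx1$.

Set $\omega_N^*=\omega_N/|\omega_N|$. Working downward, let $\omega_j^*$ be a square root of $\omega_{j+1}^*$ nearest to $\omega_j$. Then $|\omega_j+\omega_j^*|\ge1$, and so
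$$|\omega_j-\omega_j^*|\le|\omega_j^2-\omega_{j+1}^*|\le|\omega_{j+1}-\omega_{j+1}^*|+n^{O(1)}\tau.$$
The point with frame $I$ and rows $\omega_j^*e_1$ is feasible, which proves (26).

**Step 2: LICQ.** The case $\tau=0$ shows that $\mathcal M$ consists of an orthogonal frame together with $v_j=\exp(\mathrm i2^{j-1}\theta)e_1$, for $\theta\in\mathbb R/2\pi\mathbb Z$. On $\mathcal M$ we have $f=2+2\cos\theta$.

There are $m=r(r+1)/2+2Nr-1$ real constraints. So $\mathcal M$ is a manifold of dimension $r(r-1)/2+1=nr-m$. Applying (26) along its $m$-dimensional normal spaces gives $\sigma\ge n^{-O(1)}$ on $\mathcal M$. The instance is therefore normalized.

By (5), (6) and (26), on $\mathcal S$ the matrices $U,V,P$ lie within $n^{O(1)-c/2}$ of $\mathcal M$. The function $\sigma$ is $\sqrt{s_A}$-Lipschitz. For large $c$ we obtain (7) with $\delta=1/\eta=n^c$. We also obtain
$$\sigma(P)\ge n^{-O(1)},\qquad\|P-W\|\le1/8,\qquad|f(P)-f(W)|\le1/10$$
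for a nearest point $W\in\mathcal M$ to $P$. Let $\theta_k$ be the angle of such a point for $P^k$. The hypothesis on the start gives $|\cos\theta_0|\le0.55$.

**Step 3: approximate KKT points.** Suppose $(U,V)\in\mathcal S$ and (4) holds with $\epsilon\le1$. Adding and subtracting its first two conditions gives
$$\|S(\lambda)P\|\le\epsilon,\qquad\|(2\gamma I-S(\lambda))Q\|\le\epsilon.$$
The first bound implies $\|S(\lambda)\|_2\le n^{O(1)}\le\gamma$ for large $c$. The second then gives $\|Q\|\le\epsilon$. By (5) and (26), $\|P-W\|$ and $\|S(\lambda)W\|$ are at most $n^{O(1)}\epsilon$. Since $\|\partial_\theta W\|\le2^N$,
$$|\sin\theta|=|\langle S(\lambda)W,\partial_\theta W\rangle|\le n^{O(1)}2^N\epsilon.\tag{27}$$

With $\epsilon=0$, this shows that the limit of the run has value $0$ or $4$. As $\ell_k\le3.8$, the limit lies in $\mathcal Z$. Condition (10) holds with $q=2$, so $\ell_k\lesssim G_k^2\lesssim\ell_k-\ell_{k+1}$. Hence $\ell_k$ and $\Delta_k$ decay geometrically, and convergence is linear.

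Now take $\epsilon=n^{-c}2^{-N}$ and $K=K(\epsilon)$. For large $c$, (27) gives $|\sin\theta_K|\le1/2$. So $\theta_K$ and $\theta_0$ are at distance at least $0.3$ on the circle.

**Step 4: path length.** Let $W,W'\in\mathcal M$ satisfy $\|W-W'\|\le1/2$. Their values of $v_j\cdot e_1$ differ by at most one. Thus $2^{j-1}(\theta-\theta')$ is within $\pi/3$ of $2\pi\mathbb Z$ for every $j\le N$. Induction on $j$ shows that $\theta$ and $\theta'$ are at distance at most $(\pi/3)2^{1-N}\le2.1\cdot2^{-N}$.

By (8), $\sum_k\|P^{k+1}-P^k\|^2\le8/\gamma$. For large $c$, every step therefore has length at most $1/8$. Let $L=\sum_{k<K}\|P^{k+1}-P^k\|$. Cut the path into at most $8L+1$ consecutive pieces of length at most $1/4$. The feasible points nearest to the two ends of a piece are within $1/2$ of each other. Hence
$$0.3\le(8L+1)\cdot2.1\cdot2^{-N},$$
which gives $L\ge2^N/112$ for $N\ge4$. By the Cauchy–Schwarz inequality, $K\ge\gamma L^2/8\ge10^{-6}\gamma4^N$. ∎

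### A.6 Proof of Theorem 3

(1) A polynomial of degree at most $D\ge2$ in $N$ variables has exponent at most $1-1/(D(3D-3)^{N-1})$ at each critical point (D'Acunto and Kurdyka, 2005). Here $D=4$ and $N=2nr+m\le3nr$, and $4\cdot9^{3nr-1}\le2^{10nr}$.

(2) We have $2d-1\le r$ and $n-r-3\ge\max\{2d,n/4\}$. So the construction is well defined, and $J\ge(n-r-3)d/4\ge nr/64$.

**Step 1: the convex problem.** Define $X$ as follows. Its frame block is $I$, and $X_{oo}=0$. The entry $X_{ww}$ and the two entries equated in (a) for the first cell equal a small $t>0$. The remaining diagonal entries share the positive value required by (c), and all other entries vanish.

This $X$ is feasible and optimal, and has rank $n-1$. It is strictly complementary to the rank-one slack $C$. Giving $X_{oo}$ a share of the trace in (c) yields a positive definite feasible matrix. The dual is strictly feasible because the constraints fix the trace.

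**Step 2: LICQ.** The constraints (13) have independent gradients. On their solution set, the frame and the numbers $a[l]$ are global coordinates, in which (a) consists of independent linear equations. Apart from the frame, the remaining variables are $x=(x_1,\dots,x_{J+1})$, $w$, $u[1]$ and $o[2],\dots,o[r]$.

With $t=\|w\|^2$, constraint (b) reads $x=(t,\Phi(x))$, where
$$\Phi_{(\nu,i,j)}(x)=\sum_l x_{(\nu,i,j+l)}\,x_{(\nu,i+l,j)}.\tag{28}$$
The sum is over the integers $l$ for which both cells exist. On each block, $\Phi$ is a product of two matrices, each containing every variable of the block once. Hence $\|\Phi(x)\|\le\|x\|^2$ and $\|\Phi'(x)\|_2\le2\|x\|$.

Constraint (c) forces $\|x\|\le1/20$ and $t\le1/400$. In this range (b) is a contraction equation with invertible Jacobian in $x$. It has a unique solution $x(t)$, which is analytic and satisfies $x(0)=0$ and $\|x'(t)\|\le10/9$. Constraint (c) becomes
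$$\Big(t+2\sum_{s\le J}x_s(t)^2+x_{J+1}(t)^2\Big)+\sum_{l\ge2}o[l]^2+u[1]^2=\frac1{400}.\tag{29}$$
The bracket has derivative at least $1-4\|x\|\|x'\|>0$ in $t$. The left side is therefore stationary only where all its variables vanish, and that point is infeasible. This proves LICQ on $\mathcal M$.

**Step 3: growth.** The term $l=0$ in (28) is $x_s^2$, where $s=(\nu,i,j)$. For $l\ne0$,
$$\max\{|i-j-l|,\ |i-j+l|\}>|i-j|,$$
so every other term contains a variable with index larger than $s$. Therefore
$$|x_{s+1}-x_s^2|\le2d\,\|x\|\max_{s'>s}|x_{s'}|.\tag{30}$$
If $x_{J+1}=0$, backward induction gives $x=0$. So $\mathcal O$ consists of two orbits, on which $u=\pm e_1/20$ and all other non-frame rows vanish. In particular, the instance is normalized.

For small $x$, backward induction in (30) gives $\frac23x_s^2\le x_{s+1}\le2x_s^2\le|x_s|$. Indeed, at each stage the maximum in (30) equals $|x_{s+1}|$. The analytic function $F(t)=x_{J+1}(t)^2$ thus vanishes to order exactly $2^{J+1}=q/2$ at zero. Since $f=F(\|w\|^2)+\sum_{l\ge2}o[l]^2$, near $\mathcal O$ we have
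$$\operatorname{dist}(W,\mathcal O)\lesssim\|w\|+\sqrt f\lesssim f^{1/q},\qquad|F'(\|w\|^2)|\lesssim f^{1-2/q}.\tag{31}$$

**Step 4: the slow row.** Consider a regular run with limit in $\mathcal Z$, and let $D_k$ be the norm of row $w$ of $V^k$. By Lemma 2(2), all $D_k$ are positive for almost every start. Condition (11) follows from (31), (16), (17) and (19).

The row $w$ enters the problem only through $\|w\|^2$. So (3) gives
$$D_{k+1}=\big|1-S(\lambda^{k+1})_{ww}/\gamma\big|\,\big|1-S(\mu^{k+1})_{ww}/\gamma\big|\,D_k.\tag{32}$$
Both $\lambda^{k+1}$ and $\mu^{k+1}$ are within $O(\Delta_k)$ of $\lambda^k$. It remains to bound $S(\lambda^k)_{ww}$.

Define a curve $W(t)$ that passes through $W_k$ at $t=\|w\|^2$. Freeze the frame, $w$ and $o[2],\dots,o[r]$, set $x=x(t)$, and determine $u[1]$ from (29). The velocity $\dot W$ is bounded, because $u[1]$ stays away from zero near $\mathcal O$. The curve would be feasible if $\|w\|^2$ were replaced by $t$. Differentiating $f(W(t))+\langle\lambda^k,R(W(t),W(t))\rangle$ therefore gives
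$$2\langle S(\lambda^k)W_k,\dot W\rangle=F'(\|w\|^2)-S(\lambda^k)_{ww}.$$
By (16), (19) and (31), $|S(\lambda^k)_{ww}|\lesssim\ell_k^{1-2/q}+\Delta_k$. With (32), this proves (12).

Proposition 1 and Lemma 2(1) now give the rate and the exponent. The exponent is the same on both orbits, since changing the sign of $u$ is a symmetry of the instance. ∎
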